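# Cap the Product! An Elementary Proof of Classification Consistency for Grouped Fixed Effects Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mugnier (2022) shows that thresholding pairwise differences of time averages recovers the groups of a grouped fixed effects model, except with probability $o(N^2T^{-\delta})$ for every $\delta>0$. His proof rests on a Fuk–Nagaev inequality for strongly mixing processes, which is itself proved by coupling. We give a one-page proof that starts from the definition of mixing and cites no concentration result. The idea is to cap the exponential product in Chernoff's method at one, so that each factor costs a single mixing coefficient. The same proof gives a stretched-exponential error bound and allows smaller thresholds. The method extends to time-varying effects and to covariates.

**Keywords:** panel data, grouped fixed effects, pairwise differencing, strong mixing

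**JEL Codes:** C14, C23, C38.

## 1 Introduction

Consider $N$ units observed over $T$ periods in the grouped fixed effects model of Bonhomme and Manresa (2015):

$$y_{it}=x_{it}'\theta^0+\alpha^0_{g_i^0t}+v_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T. \tag{1.1}$$

Unit $i$ belongs to an unobserved group $g_i^0\in\{1,\dots,G^0\}$, and the group effects lie in a compact set $\mathcal A\subset\mathbb R$. Mugnier (2022) estimates the matrix $\mathbf W^0$ with entries $W^0_{ij}=\mathbb 1\{g_i^0=g_j^0\}$ by comparing units two at a time. His main result, Proposition 2.1, treats time-invariant effects without covariates. It states that the *pairwise differencing* (PWD) estimator equals $\mathbf W^0$ outside an event of probability $o(N^2T^{-\delta})$, for every $\delta>0$.

The difficulty is to bound the tails of time averages of errors that are unbounded, nonstationary, and only subgeometrically mixing. The original proof handles false links with Lemma B.5 of Bonhomme and Manresa (2015). For missed links, it reopens the proof of that lemma at a shrinking deviation level. Both steps depend on Theorem 6.2 of Rio (2000), which combines quantile truncation, a coupling of blocks with independent variables, and Bennett's inequality.[^1]

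We replace this chain with one observation. For any numbers $M,Y\ge0$,

$$\min\{MY,1\}\le\min\{M,1\}+M\,\mathbb 1\{M<1\}\,(Y-1), \tag{1.2}$$

because the right-hand side equals $MY$ if $M<1$ and $1$ otherwise. Take $M$ to be the running product in Chernoff's method and $Y$ its next factor. The coefficient of $Y-1$ depends only on the past and lies in $[0,1]$. The definition of strong mixing therefore bounds the expected increment directly. The resulting proof needs no coupling, no bound on the variance or higher moments of a sum, and no recentering after truncation. One event rules out both kinds of classification error.

The ingredients have classical sources. Inequality (1.2) is a pathwise form of the argument behind Ville's (1939) inequality, in the spirit of Acciaio et al. (2013). One-sided truncation comes from Fuk and Nagaev (1971), and splitting a dependent sum into arithmetic progressions comes from Hoeffding (1963). The closest earlier tool is Ibragimov's (1962) comparison of $\mathbb E\prod_kY_k$ with $\prod_k\mathbb EY_k$. Its error term carries the exponentially large factor $\prod_k\|Y_k\|_\infty$, which the cap removes.[^2] Tail bounds with an additive mixing error are known through coupling, so our contribution is the short derivation and its use here.

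Section 2 states the main result and its counterpart for time-varying effects. Section 3 adds covariates, and Section 4 concludes. Proofs are in the Appendix, where **Section A.1 alone is the complete proof of the main result.**

**Notation.** A bar denotes an average over $t=1,\dots,T$. We write $a_T\gtrsim b_T$ if $a_T\ge Cb_T$ for some $C>0$ and all large $T$. Fix $a,d_1>0$ and a sequence $\alpha[h]\le e^{-ah^{d_1}}$. We call a process $\{z_t\}_t$ *mixing* if

$$|\Pr(A\cap B)-\Pr(A)\Pr(B)|\le\alpha[h]$$

for all $t,h\ge1$, $A\in\sigma(z_s:s\le t)$ and $B\in\sigma(z_s:s\ge t+h)$. The number $G^0$, the set $\mathcal A$ and the constants in the assumptions do not depend on $(N,T)$. Group effects and memberships may be random.

[^1]: Other known inequalities could be substituted, but they also contain the difficulty. Bosq (1993) uses coupling. Merlevède et al. (2011) use coupling, Cantor-type blocks and adaptive truncation. The moment route (Yokoyama, 1980; Doukhan and Louhichi, 1999) requires bounds on moments of sums of arbitrarily high order. The revision of Mugnier's paper (arXiv:2203.08879) centers on a different estimator, based on triads. Our references to numbered statements are to the March 2022 version.

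[^2]: See Krebs (2017, Proposition A.1) for a statement of Ibragimov's inequality. For products of indicators no cap is needed, and the errors add up along arithmetic progressions as they do here; see Panraksa (2026).

## 2 The Case Without Covariates

### 2.1 Time-Invariant Unobserved Heterogeneity

#### 2.1.1 Model

With $\theta^0=0$ and effects that are constant over time, (1.1) becomes

$$y_{it}=\alpha^0_{g_i^0}+v_{it}. \tag{2.1}$$

#### 2.1.2 Pairwise Differencing Estimation

For a threshold $c_T>0$, the PWD estimator of $\mathbf W^0$ has entries

$$\widehat W^{PWD}_{ij}=\mathbb 1\{(\bar y_i-\bar y_j)^2\le c_T\}. \tag{2.2}$$

Two units are put in the same group when their rows of $\widehat{\mathbf W}^{PWD}$ agree. The effects are then estimated by least squares, given these groups.

#### 2.1.3 Asymptotic Properties

**Assumption 1** *There are positive constants $b$, $d_2$ and $c_{g,\tilde g}$ for which the following hold.*

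*(a) Every $v_{it}$ is centered and satisfies $\Pr(|v_{it}|>m)\le e^{1-(m/b)^{d_2}}$ for all $m>0$.*

*(b) Whenever $g\ne\tilde g$, we have $|\alpha_g^0-\alpha_{\tilde g}^0|\ge c_{g,\tilde g}$ almost surely, and $\{(\alpha_g^0-\alpha^0_{\tilde g})(v_{it}-v_{jt})\}_t$ is centered and mixing for all $i,j$. If $G^0=1$, the mixing requirement applies to $\{v_{it}-v_{jt}\}_t$.*

This is Mugnier's Assumption 1, with its meaning for $G^0=1$ made explicit.[^3] It imposes neither stationarity nor independence across units.

**Proposition 2.1** *Suppose that (2.1) and Assumption 1 hold, that $c_T\to0$, and that $c_T\gtrsim T^{-\kappa}$ for some $\kappa\in(0,1)$. There are $\gamma>0$ and $T_0$ such that, for all $N$ and all $T\ge T_0$,*

$$\Pr\Big(\max_{i,j}\big|\widehat W_{ij}^{PWD}-W_{ij}^0\big|>0\Big)\le Ne^{-T^\gamma}. \tag{2.3}$$

*In particular, if $c_T\to0$ and $c_T\gtrsim\log(T)/\sqrt T$, this probability is $o(N^2T^{-\delta})$ for every $\delta>0$.*

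The last sentence is Mugnier's Proposition 2.1. It follows from (2.3) with $\kappa=1/2$.

**Corollary 2.2 (Oracle Equivalence)** *In the setting of Proposition 2.1, let $T\to\infty$ with $\log N=o(T^\gamma)$. With probability tending to one, the estimated partition is the true one, and the estimated effects equal, up to labels, the least squares estimates based on the true groups.*

The growth condition holds whenever $N/T^\nu\to0$ for some $\nu>0$. The PWD estimator then inherits any limit distribution of the infeasible estimator that knows the groups.

[^3]: When $G^0=1$ there is no pair $g\neq\tilde g$, so the printed condition is empty, although Step 2 of the original proof uses mixing of $\{v_{it}-v_{jt}\}_t$. Without a dependence condition the statement is false. If $v_{it}=\xi_i$ for independent symmetric signs $\xi_i$, then $\widehat W^{PWD}_{12}=0$ with probability $1/2$ once $c_T<4$. For $G^0\ge2$ we add nothing to the printed assumption.

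### 2.2 Time-Varying Unobserved Heterogeneity

#### 2.2.1 Model

Now let the effects depend on time:

$$y_{it}=\alpha^0_{g_i^0t}+v_{it}. \tag{2.4}$$

#### 2.2.2 Tetrad Pairwise Differencing Estimation

For $N\ge4$, Mugnier's tetrad (TPWD) estimator is defined by

$$S(i,j,k,l)=\frac1T\sum_{t=1}^T(y_{it}-y_{jt})(y_{kt}-y_{lt}),\qquad \widehat W_{ij}^{TPWD}=\mathbb 1\Big\{\max_{k,l}|S(i,j,k,l)|\le c_T\Big\},$$

where $k$ and $l$ range over distinct units outside $\{i,j\}$.

#### 2.2.3 Asymptotic Properties

**Assumption 2**

*(a) Assumption 1(a) holds, and $\mathbb E(v_{it}v_{jt})=0$ for $i\ne j$.*

*(b) For $g\ne\tilde g$, the average $T^{-1}\sum_t(\alpha^0_{gt}-\alpha^0_{\tilde gt})^2$ converges in probability to a positive constant.*

*(c) For all $i,j,k,l$, the process $\{(v_{it}-v_{jt})(v_{kt}-v_{lt})\}_t$ is mixing. For all $i,j$ and $g\neq\tilde g$, the process $\{(\alpha^0_{gt}-\alpha^0_{\tilde gt})(v_{it}-v_{jt})\}_t$ is centered and mixing.*

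*(d) With probability tending to one, every group has at least two members.*

These conditions follow from Mugnier's Assumption 3, whose mixing condition on the errors we again read as covering $G^0=1$. The next statement therefore contains his Proposition 2.4.

**Proposition 2.3** *Suppose that (2.4) and Assumption 2 hold, that $c_T\to0$, and that $c_T\gtrsim\log(T)/\sqrt T$. For every $\delta>0$, as $N,T\to\infty$,*

$$\Pr\big(\widehat{\mathbf W}^{TPWD}\ne\mathbf W^0\big)=o(1)+o(N^4T^{-\delta}).$$

## 3 Adding Covariates

In model (1.1), the two-step estimators 2PWD and 2TPWD apply the rules above to the residuals $y_{it}-x_{it}'\widehat\theta^1$ from a preliminary estimator $\widehat\theta^1$.

**Assumption 3($r$)** *We have $\|\widehat\theta^1-\theta^0\|=O_p(T^{-1/2})$. For some constant $M$ and every $\delta>0$,*

$$\max_i\Pr\Big(\frac1T\sum_{t=1}^T\|x_{it}\|^r\ge M\Big)=o(T^{-\delta}).$$

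**Proposition 3.1** *Suppose that (1.1) holds, that $c_T\to0$ with $c_T\gtrsim\log(T)/\sqrt T$, and that $N,T\to\infty$ with $N/T^\nu\to0$ for some $\nu>0$.*

- *With time-invariant effects, Assumptions 1 and 3(1) imply $\Pr(\widehat{\mathbf W}^{2PWD}\ne\mathbf W^0)\to0$.*
- *Assumptions 2 and 3(2) imply $\Pr(\widehat{\mathbf W}^{2TPWD}\ne\mathbf W^0)\to0$.*

Mugnier's Proposition 3.1 states both parts with $r=1$. That condition is too weak for the second part,[^4] and the revision of his paper also uses $r=2$.

[^4]: Let $v_{it}=0$ and $\widehat\theta^1=\theta^0+T^{-1/2}$, and put units $1,\dots,4$ in one group. Set $x_{it}=t$ if $i$ is odd and $t$ is a power of two, and $x_{it}=0$ otherwise. Then $T^{-1}\sum_t|x_{it}|<2$, but the residuals give $S(1,2,3,4)=T^{-2}\sum_tx_{1t}^2\ge1/4$. Units 1 and 2 are thus separated for all large $T$.

## 4 Conclusion

Classification by pairwise differencing can be justified directly from the definition of strong mixing. Once the exponential product is capped, Chernoff's argument runs as it does for independent variables, with one mixing coefficient added per term. The resulting inequality makes no use of the panel structure. It may therefore shorten other classification proofs that rely on coupling inequalities.

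## A Appendix

### A.1 Proof of Proposition 2.1

**Lemma A.1** *Let $X_1,\dots,X_n$ be centered, with $V=\sum_k\mathbb EX_k^2<\infty$. Suppose that $\Pr(A\cap B)-\Pr(A)\Pr(B)\le\varepsilon$ for all $k$, $A\in\sigma(X_1,\dots,X_{k-1})$ and $B\in\sigma(X_k)$. Then, for every $x$,*

$$\Pr\Big(\sum_kX_k\ge x\Big)\le e^{V-x}+\sum_k\Pr(X_k>1)+3n\varepsilon.$$

*Proof.* Put

$$Y_k=\exp\big(\min\{X_k,1\}-\mathbb EX_k^2\big),\qquad M_k=e^{V-x}\,Y_1\cdots Y_k.$$

Then $0<Y_k<3$. Also $\mathbb EY_k\le(1+\mathbb EX_k^2)e^{-\mathbb EX_k^2}\le1$, because $e^{\min\{u,1\}}\le1+u+u^2$ for all real $u$.[^5]

Let $H_k=M_{k-1}\mathbb 1\{M_{k-1}<1\}$. This is a function of $X_1,\dots,X_{k-1}$ with values in $[0,1]$. By (1.2),

$$\min\{M_k,1\}\le\min\{M_{k-1},1\}+H_k(Y_k-1). \tag{A.1}$$

Using $\mathbb EY_k\le1$ and then Fubini's theorem,

$$\mathbb E[H_k(Y_k-1)]\le\operatorname{Cov}(H_k,Y_k)=\int_0^1\!\!\int_0^3\big[\Pr(H_k>u,Y_k>w)-\Pr(H_k>u)\Pr(Y_k>w)\big]\,dw\,du\le3\varepsilon.$$

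Taking expectations in (A.1) and summing over $k$ gives

$$\Pr(M_n\ge1)\le\mathbb E\min\{M_n,1\}\le e^{V-x}+3n\varepsilon.$$

Finally, if $\sum_kX_k\ge x$ and no $X_k$ exceeds $1$, then $M_n=\exp(\sum_kX_k-x)\ge1$. ∎

**Step 1: time averages are small.** Let $\rho=(\alpha_1^0-\alpha_2^0)/c_{1,2}$ if $G^0\ge2$, and $\rho=1$ otherwise. Separation and compactness give $1\le|\rho|\le L$ almost surely, for a constant $L$. Fix $i$ and put $z_t=\rho(v_{it}-v_{1t})$, so that $|\bar v_i-\bar v_1|\le|\bar z|$. By Assumption 1, the process $\{z_t\}_t$ is centered and mixing, with

$$\Pr(|z_t|>m)\le\tau(m):=2e^{1-(m/(2Lb))^{d_2}},\qquad \mathbb Ez_t^2\le\sigma^2:=\int_0^\infty2m\,\tau(m)\,dm<\infty.$$

Let $q=\lfloor T^{(1-\kappa)/5}\rfloor$, and split $\{1,\dots,T\}$ into its $q$ residue classes modulo $q$. If $|\bar z|\ge q^2/\sqrt T$, then for some class and some sign, the variables $\pm z_t/\sqrt T$ in that class sum to at least $q$. Lemma A.1 applies to each of these $2q$ sums, with $x=q$, $V\le\sigma^2$ and $\varepsilon=\alpha[q]$. Adding the bounds,

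$$\Pr\big(|\bar v_i-\bar v_1|\ge q^2/\sqrt T\big)\le2qe^{\sigma^2-q}+T\tau(\sqrt T)+6Te^{-aq^{d_1}}\le e^{-T^\gamma}. \tag{A.2}$$

The last inequality holds for any fixed positive $\gamma<\min\{(1-\kappa)/5,\ d_2/2,\ d_1(1-\kappa)/5\}$ and all large $T$, uniformly in $i$ and $N$.

**Step 2: small averages give the right matrix.** We have $q^4/T\le T^{-\kappa-(1-\kappa)/5}=o(c_T)$ and $c_T\to0$. So for large $T$, we have $q^2/\sqrt T\le\sqrt{c_T}/2$, and every $c_{g,\tilde g}$ exceeds $2\sqrt{c_T}$. By (A.2), outside an event of probability at most $Ne^{-T^\gamma}$,

$$\max_i|\bar v_i-\bar v_1|\le\sqrt{c_T}/2. \tag{A.3}$$

Under (A.3), every difference $\bar y_i-\bar y_j$ lies within $\sqrt{c_T}$ of $\alpha^0_{g_i^0}-\alpha^0_{g_j^0}$. The latter is zero if $g_i^0=g_j^0$, and exceeds $2\sqrt{c_T}$ in absolute value otherwise. Hence $(\bar y_i-\bar y_j)^2\le c_T$ exactly when $g_i^0=g_j^0$. This proves (2.3). ∎

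[^5]: For $u\le1$, Taylor's formula gives $e^u-1-u=u^2\int_0^1(1-s)e^{su}\,ds\le(e-2)u^2$. For $u>1$, we have $e<3<1+u+u^2$.

### A.2 Proof of Corollary 2.2

The bound (2.3) tends to zero. Rows $i$ and $j$ of $\mathbf W^0$ agree exactly when $g_i^0=g_j^0$. On the event $\widehat{\mathbf W}^{PWD}=\mathbf W^0$, the two partitions therefore coincide, and so do the two least squares problems. ∎

### A.3 Proof of Proposition 2.3

The tetrad estimator requires control of averages at the finer level $\log(T)/\sqrt T$. We obtain it by applying Lemma A.1 to blocks, a device due to Bernstein (1927). The covariance computation follows Rio (1993).

**Lemma A.2** *Let $\{z_t\}_t$ be centered and mixing, with $\Pr(|z_t|>m)\le\tau(m):=Ce^{-(m/C)^d}$ for all $m>0$. For all $\eta,\delta>0$,*

$$\Pr\big(|\bar z|\ge\eta\log(T)/\sqrt T\big)=o(T^{-\delta}),$$

*uniformly over processes with the same positive constants $C,d,a,d_1$.*

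*Proof.* Since $z_t=\int_{\mathbb R}(\mathbb 1\{z_t>u\}-\mathbb 1\{0>u\})\,du$, Fubini's theorem gives

$$\operatorname{Cov}(z_s,z_t)=\iint\operatorname{Cov}\big(\mathbb 1\{z_s>u\},\mathbb 1\{z_t>w\}\big)\,du\,dw.$$

Set $\alpha[0]=1$. The absolute value of the integrand is at most each of $\alpha[|t-s|]$, $\tau(|u|)$ and $\tau(|w|)$, and hence at most their geometric mean. Thus

$$|\operatorname{Cov}(z_s,z_t)|\le\alpha[|t-s|]^{1/3}\Big(\int_{\mathbb R}\tau(|u|)^{1/3}\,du\Big)^2.$$

This bound is summable over lags. So there is a constant $\sigma^2$ with $\mathbb E(\sum_{t\in I}z_t)^2\le\sigma^2|I|$ for every set $I$ of dates.

Fix $K>2\delta/\eta$. Cut $\{1,\dots,T\}$ into consecutive blocks $I_k$ of length $\ell=\lceil T^{1/4}\rceil$, the last possibly shorter, and put $X_k=KT^{-1/2}\sum_{t\in I_k}z_t$. Then $\sum_k\mathbb EX_k^2\le K^2\sigma^2$. Moreover, $|X_k|>1$ requires $|z_t|>\sqrt T/(K\ell)$ for some $t\in I_k$.

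Apply Lemma A.1 to the even blocks and to the odd blocks, with both signs, taking $x=(K\eta/2)\log T$ and $\varepsilon=\alpha[\ell]$. This gives

$$\Pr\big(|\bar z|\ge\eta\log(T)/\sqrt T\big)\le4e^{K^2\sigma^2}T^{-K\eta/2}+T\tau\Big(\frac{\sqrt T}{K\ell}\Big)+6T\alpha[\ell]=o(T^{-\delta}).\qquad∎$$

Write $\langle u,w\rangle=T^{-1}\sum_tu_tw_t$, $A_{ij}=(\alpha^0_{g_i^0t}-\alpha^0_{g_j^0t})_t$ and $U_{ij}=(v_{it}-v_{jt})_t$. Then

$$S(i,j,k,l)=\langle A_{ij}+U_{ij},\,A_{kl}+U_{kl}\rangle.$$

Let $D$ be the maximum of $|S(i,j,k,l)-\langle A_{ij},A_{kl}\rangle|$ over distinct $i,j,k,l$.

**Step 1: $D$ is small.** Consider the $O(N^4)$ processes in Assumption 2(c), taking $i,j,k,l$ distinct in the first family. They are centered and mixing. By Assumption 2(a) and compactness of $\mathcal A$, they satisfy the tail bound of Lemma A.2 with $d=d_2/2$ and a common $C$. Outside an event of probability $o(N^4T^{-\delta})$, all their averages are therefore at most $c_T/6$ in absolute value.

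Whatever the memberships are, each of $\langle A_{ij},U_{kl}\rangle$, $\langle U_{ij},A_{kl}\rangle$ and $\langle U_{ij},U_{kl}\rangle$ is either zero or one of these averages. Hence

$$\Pr(D>c_T/2)=o(N^4T^{-\delta}). \tag{A.4}$$

**Step 2: $D\le c_T$ gives the right matrix.** By Assumptions 2(b) and 2(d), with probability $1-o(1)$ every group has at least two members and $\langle A_{ij},A_{ij}\rangle>2c_T$ whenever $g_i^0\ne g_j^0$. Suppose this holds and $D\le c_T$. Diagonal entries are always correct, so let $i\neq j$.

If $g_i^0=g_j^0$, then $A_{ij}=0$, and $|S(i,j,k,l)|\le c_T$ for all admissible $k,l$. Otherwise, choose $k\ne i$ in the group of $i$ and $l\ne j$ in the group of $j$. Then $A_{kl}=A_{ij}$, so $S(i,j,k,l)>c_T$. In both cases $\widehat W^{TPWD}_{ij}=W^0_{ij}$. ∎

### A.4 Proof of Proposition 3.1

Using residuals adds $R_{it}=x_{it}'(\theta^0-\widehat\theta^1)$ to $v_{it}$. Since $N/T^\nu\to0$, Assumption 3($r$) and a union bound give

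$$\max_i\Big(\frac1T\sum_{t=1}^T|R_{it}|^r\Big)^{1/r}=O_p(T^{-1/2}). \tag{A.5}$$

For the first claim, (A.5) with $r=1$ gives $\max_i|\bar R_i|=o_p(\sqrt{c_T})$. Inequality (A.2) with $\kappa=1/2$ gives $\max_i|\bar v_i-\bar v_1|=o_p(\sqrt{c_T})$. So (A.3) holds for $v_{it}+R_{it}$ with probability tending to one, and Step 2 of Section A.1 applies.

For the second claim, Assumption 2(c) with $(k,l)=(i,j)$ shows that $\{(v_{it}-v_{jt})^2\}_t$ is mixing. Its means are uniformly bounded, so Lemma A.2 applies after centering and yields $\max_{i,j}\langle U_{ij},U_{ij}\rangle=O_p(1)$. The entries of $A_{ij}$ are bounded as well.

By the Cauchy–Schwarz inequality and (A.5) with $r=2$, using residuals thus changes $S(i,j,k,l)$ by $O_p(T^{-1/2})=o_p(c_T)$, uniformly over tetrads. Together with (A.4), this shows that the residual-based statistics satisfy $D\le c_T$ with probability tending to one. Step 2 of Section A.3 then applies. ∎
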